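# The Observation–Intervention Tradeoff for Distinguishing Cause from Effect in Quantum Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

Two $d$-dimensional quantum systems are at trace distance at least $\varepsilon$ from independence, either because one causes the other or because they share a common cause. We determine how many experiments are needed to identify the structure. Suppose that $\varepsilon$ is below an absolute constant and that $m_1$ observational samples (local basis measurements) are collected before the experiments. Then the optimal number of interventional samples is

$$\Theta\left(\frac1{\varepsilon^2}+\min\left\{\frac{d^2}{\varepsilon^2},\ \frac{d^6}{m_1\varepsilon^4}\right\}\right).$$

The lower bound allows adaptivity, entangled probes and unlimited quantum memory. It appears to be new even for $m_1=0$, where it also gives the optimal query complexity of certifying the completely depolarizing channel in trace distance between Choi states. For maximally mixed marginals we prove two further results. Without quantum memory, $d^2$ is replaced by $d^{5/2}$. For $\varepsilon\le d^{-1/2}$, making the observations after the experiments can save a factor of $d$. The main tool is a dimension-free bound, linear in the number of queries, on the Laplacian of an algorithm's acceptance probability near the depolarizing channel.

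## 1 Introduction

Reichenbach's principle offers three explanations for a correlation between $X$ and $Y$: an influence in one direction, an influence in the other, or a common cause. Observation alone cannot always separate them. Acharya, Bhadane, Bhattacharyya, Kandasamy and Sun (2023) asked how many interventional samples are needed once $m_1$ observational samples are available. For classical variables with $k$ values and constant correlation, they showed that $O(k^{2/3})$ suffice without observations, and that $O(1)$ suffice after about $k^2$ observations.

The same three explanations arise in quantum mechanics. Here $X$ and $Y$ are laboratories, each of which receives a $d$-dimensional system and sends one on.

- In the structure $X\to Y$, a state $\rho$ enters $X$. Whatever leaves $X$ passes through a channel $\mathcal N$ and enters $Y$.
- The structure $Y\to X$ is the same with the laboratories exchanged.
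- In the structure $X\leftarrow U\to Y$, the laboratories receive the two halves of a state $\omega$.

All other outgoing systems are lost.

Two things make the quantum question harder. Even an observation involves a choice of measurement. More seriously, experiments no longer produce a classical transcript. The experimenter can store outputs, process them coherently, and feed them into later runs, so the usual lower bounds of distribution testing do not apply.

We find the whole tradeoff up to constant factors, for observations that precede the experiments. For a small constant correlation, the number of experiments stays at $\Theta(d^2)$ until there are $d^4$ observations. It then falls as $d^6/m_1$, and it becomes constant at $d^6$ observations.

**Organization.** Sections 1.1–1.4 give the problem, the results, earlier work and the proof ideas. Section 2 contains the algorithms and Section 3 the matching lower bound. The appendices treat quantum memory and the order of sampling.

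### 1.1 Problem formulation

Throughout, $d\ge2$, and $c,C$ are positive absolute constants that may change between occurrences. We write $\|\cdot\|$ for the operator norm and $\|\cdot\|_p$ for Schatten norms. Hermitian matrices carry the inner product $\langle A,B\rangle=\operatorname{Tr}AB$.

The Choi matrix of $\mathcal N$ is $J=\sum_{i,j}|i\rangle\langle j|\otimes\mathcal N(|i\rangle\langle j|)$, and $J/d$ is its Choi state. For a state $\tau$, let $\psi_\tau$ be the pure state with vector $\sum_i\sqrt{\tau^{\mathsf T}}|i\rangle\otimes|i\rangle$. Its marginals are $\tau^{\mathsf T}$ and $\tau$.

**Definition 1 (Correlation).** *The joint state of a common-cause model is $\omega$. The joint state of a direct-cause model is $\omega=(\mathrm{id}\otimes\mathcal N)(\psi_\rho)$. The correlation of a model is $\frac12\|\omega-\omega_1\otimes\omega_2\|_1$, where $\omega_1,\omega_2$ are the marginals of $\omega$.*

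This joint state is due to Leifer (2006). For classical models, Definition 1 gives exactly the total variation correlation of Acharya et al.

Each sample is one independent run of the model. There are two kinds.

- **Observational samples.** Each laboratory measures its system in an orthonormal basis of the algorithm's choice, records the outcome, and lets the collapsed system continue. This is the notion of observation used by Ried et al. (2015).
- **Interventional samples.** Each laboratory applies an arbitrary operation to its system together with a register of the algorithm's memory. Between runs, the algorithm may apply any operation to its whole quantum memory.

**Definition 2 (Quantum Causal Structure Identification).** *An algorithm solves $\mathrm{QCSI}(d,\varepsilon)$ if, on every model with one of the three structures and correlation at least $\varepsilon$, it names the structure with probability at least $2/3$. It first takes $m_1$ observational samples and then $m_2$ interventional samples. Every choice, including the choice of bases, may depend on everything that came before.*

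An algorithm is *memoryless* if it keeps only classical information between runs. It may still use entanglement within a run and make a joint measurement at the end of that run.

### 1.2 Our results

Let $m_2^*$ be the least $m_2$ for which $\mathrm{QCSI}(d,\varepsilon)$ is solvable with $m_1$ observations. Theorems 1.1–1.3 show that there is an absolute constant $\varepsilon_0>0$ such that, for all $d\ge2$, $0<\varepsilon\le\varepsilon_0$ and $m_1\ge0$,

$$m_2^*=\Theta\left(\frac1{\varepsilon^2}+\min\left\{\frac{d^2}{\varepsilon^2},\ \frac{d^6}{m_1\varepsilon^4}\right\}\right).\tag{1}$$

No assumption is made on the marginals.

**Few observational samples: $m_1=O(d^4/\varepsilon^2)$.** In this range it is optimal to ignore the observations.

**Theorem 1.1.** *$\mathrm{QCSI}(d,\varepsilon)$ can be solved with $m_1=0$ and $m_2=O(d^2/\varepsilon^2)$.*

**Many observational samples: $m_1=\Omega(d^4/\varepsilon^2)$.** Here the observations are used to design the experiment.

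**Theorem 1.2.** *There is a constant $C_0$ such that, for $m_1\ge C_0d^4/\varepsilon^2$, a memoryless algorithm solves $\mathrm{QCSI}(d,\varepsilon)$ with $m_2=O\big(1/\varepsilon^2+d^6/(m_1\varepsilon^4)\big)$.*

**Hardness.** Our main result is that no quantum strategy improves on these two algorithms.

**Theorem 1.3.** *For $\varepsilon\le\varepsilon_0$, every algorithm for $\mathrm{QCSI}(d,\varepsilon)$ has*

$$m_2=\Omega\left(1/\varepsilon^2+\min\{d^2/\varepsilon^2,\ d^6/(m_1\varepsilon^4)\}\right).$$

*This holds even if both marginals of the joint state are promised to be $I/d$.*

The proof also settles a question about testing channels. For $\varepsilon\le\varepsilon_0$, it takes $\Theta(d^2/\varepsilon^2)$ queries to distinguish the completely depolarizing channel from the channels whose Choi state is at trace distance at least $\varepsilon$ from $I/d^2$.

**Memory and order.** The last two results have no classical counterpart. The first quantifies the value of quantum memory.

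**Theorem 1.4.** *Suppose that both marginals are promised to be $I/d$ and that $\varepsilon\le\varepsilon_0$. The optimal number of interventional samples for memoryless algorithms is*

$$\Theta\left(1/\varepsilon^2+\min\{d^{5/2}/\varepsilon^2,\ d^6/(m_1\varepsilon^4)\}\right).$$

Classically it does not matter whether the observations are made before or after the experiments. For quantum systems it does, so the order in Definition 2 cannot be dropped from Theorem 1.3.

**Theorem 1.5.** *Suppose that both marginals are promised to be $I/d$ and that $\varepsilon\le d^{-1/2}$. The structure can be identified from $O(d/\varepsilon^2)$ interventional samples followed by $O(d^4/\varepsilon^2)$ observational samples.*

For $\varepsilon\le\varepsilon_0$, making that many observations first would still leave $\Omega(d^2/\varepsilon^2)$ experiments necessary.

### 1.3 Related Work

The problem is modeled on that of Acharya et al. (2023). Jamshidi, Akbari and Kiyavash (2025) study a continuous classical version. Tradeoffs governed by a product of two sample sizes also occur in classical likelihood-free testing (Gerber and Polyanskiy, 2024; Kumar, Pote and Scarlett, 2026). Our second algorithm shares with Gerber, Han and Polyanskiy (2023) the idea of learning a weak distinguisher and evaluating it on fresh data.

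Quantum causal models are developed by Costa and Shrapnel (2016) and Allen et al. (2017). Ried et al. (2015) show that observation sometimes separates a direct cause from a common cause, and they explain the role of the partial transpose; see also Tolotti, Blank-Matthews and Parzygnat (2026). Chiribella and Ebler (2019) study how fast the error decays when the causal relation is reversible. Bai et al. (2022) give algorithms for recovering the causal order of multipartite processes.

The closest quantitative results concern certification. Testing whether a $D$-dimensional state is maximally mixed takes $\Theta(D/\varepsilon^2)$ copies (O'Donnell and Wright, 2015). For the depolarizing channel this gives $\Omega(d/\varepsilon^2)$ queries in general, and $\Omega(d^2/\varepsilon^2)$ for algorithms that use the channel only to prepare Choi states. Fawzi et al. (2023) study memoryless channel certification, with nearly matching bounds at the depolarizing channel for non-adaptive algorithms. Rosenthal et al. (2024) give a memoryless $\tilde O(d^{5/2}/\varepsilon^2)$ tester for the distance between Choi states. We know of no earlier $\Omega(d^2/\varepsilon^2)$ bound in this distance for unrestricted algorithms, and of no earlier observation–intervention tradeoff for quantum systems.

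Several ingredients are borrowed. Theorem 1.1 is a short combination of two known results. Chen et al. (2022) used Gaussian perturbations and matrix martingales against adaptive single-copy measurements. Our first-derivative bound is a form of the known Fisher information bounds for channels (see Katariya and Wilde, 2021). Our least-squares analysis follows Guţă et al. (2020).

### 1.4 Our technique

**Our algorithm.** With far fewer than $d^6/\varepsilon^2$ observations, an estimate of the Choi matrix is mostly noise. Least squares nevertheless makes it unbiased, even though the unknown state $\rho$ determines which inputs are seen. We normalize one such estimate by a second, independent one. The result is a bounded observable that is slightly correlated with the causal effect. Experiments then measure that observable.

**Lower bound construction.** We perturb the depolarizing channel by a Gaussian matrix $H$ with variance about $\varepsilon^2/d^2$ per coordinate. Gaussian integration by parts bounds an algorithm's advantage by this variance times two main quantities. One is the Laplacian of its acceptance probability. The other is its derivative along the score of the observations.

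For $m$ queries, the Laplacian is a sum of about $m^2$ bounded terms, one for each pair of queries. We show that they cancel down to $O(m)$. The cancellation takes place in the environment of the channel, which the algorithm never touches. Entangling the next probe with the past can amplify the relevant cross terms by at most a factor of $d$. The fresh randomness of each output shrinks them by the same factor, and this closes a recursion.

## 2 The Tradeoff: Algorithms

It suffices to decide whether $X\to Y$ with error at most $1/6$. We then repeat the test with the laboratories exchanged, and report a common cause if both answers are negative.

In the interventional runs, $Y$ keeps the arriving system and sends on a fixed state. If $X$ replaces its arriving system by a prepared one, the run applies a channel from the prepared system to the kept one. We call this channel $\mathcal N$ in all cases. It is the model's channel when $X\to Y$, and it is constant otherwise. Similarly, we call the state arriving at $X$ in these runs $\rho$.

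### 2.1 Few observational samples

**Lemma 1** (Tang, Wright and Zhandry, 2025). *For every $N$ there is a channel that maps $\rho^{\otimes N}$, for every state $\rho$ on $\mathbb C^d$, to $\mathrm E_V\big[((V\otimes I)\psi_\rho(V\otimes I)^\dagger)^{\otimes N}\big]$, where $V$ is a Haar-random unitary.*

**Lemma 2** (Bădescu, O'Donnell and Wright, 2019). *Given $O(1/a^2)$ copies of each of two unknown states $\sigma,\sigma'$, one can distinguish $\sigma=\sigma'$ from $\|\sigma-\sigma'\|_2\ge a$ with probability $0.99$.*

*Proof of Theorem 1.1.* Let $N=\lceil Cd^2/\varepsilon^2\rceil$. Collect $3N$ copies of $\rho$, apply Lemma 1, and use $3N$ more runs to send the second halves through $\mathcal N$. Conditionally on $V$, we hold $3N$ copies of a local rotation of $(\mathrm{id}\otimes\mathcal N)(\psi_\rho)$.

Turn $2N$ of them into $N$ copies of the product of the marginals. If $\mathcal N$ is constant, the joint state equals this product. If $X\to Y$, their difference has trace norm at least $2\varepsilon$, and hence Hilbert–Schmidt norm at least $2\varepsilon/d$. Lemma 2 separates the two cases. ∎

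### 2.2 Many observational samples

For a uniformly random unit vector $u\in\mathbb C^d$,

$$\mathrm E\,(uu^\dagger)^{\otimes k}=\frac{\sum_{\pi\in S_k}P_\pi}{d(d+1)\cdots(d+k-1)},\tag{2}$$

where $P_\pi$ permutes the tensor factors. Measuring a state $\sigma$ in a Haar-random basis returns a vector $v$ with density $d\langle v|\sigma|v\rangle$ relative to the uniform law. Put $\Lambda(v)=(d+1)vv^\dagger-I$.

**Lemma 3.**

1. *For traceless Hermitian $B$ and uniform $u$, the variable $\langle u|B|u\rangle$ has second moment $\|B\|_2^2/(d(d+1))$. Its $L^p$ norm is at most $Cp\|B\|_2/d$ for all $p\ge1$.*
2. *Let the $B_j$ be fixed traceless Hermitian matrices and let each $u_j$ be uniform, with arbitrary dependence. Then $\sum_j\langle u_j|B_j|u_j\rangle^2$ is at least half its mean with probability at least $c$.*
3. *If $v$ is obtained from $\sigma$ as above, then $\mathrm E\Lambda(v)=\sigma$. For Hermitian $B$, the variable $\langle B,\Lambda(v)-\sigma\rangle$ has $L^p$ norm at most $Cp\|B\|_2$.*

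*Proof.* The two identities follow from (2).

For part 1, write a standard complex Gaussian vector as $g=\|g\|u$, with $\|g\|$ independent of $u$. Jensen's inequality gives $d^p\,\mathrm E|\langle u|B|u\rangle|^p\le\mathrm E|g^\dagger Bg|^p$. In an eigenbasis of $B$, we have $g^\dagger Bg=\sum_i\lambda_i(|g_i|^2-1)$. This is a weighted sum of independent centered exponentials, so its $L^p$ norm is at most $Cp\|B\|_2$.

For part 2, part 1 and Minkowski's inequality bound the $L^2$ norm of the sum by $C$ times its mean. Apply the Paley–Zygmund inequality.

For part 3, we may take $B$ traceless, because $\Lambda(v)-\sigma$ is traceless. The density of $v$ has second moment at most $2$, so the claim follows from part 1 and Cauchy–Schwarz. ∎

Let $(u_i,v_i)_{i\le n}$ be the outcome vectors of $n$ observations in independent Haar-random bases. Define an operator on Hermitian matrices by $\Sigma(A)=\sum_i\langle u_i|A|u_i\rangle\,u_iu_i^\dagger$. The least-squares estimate of $J$ is

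$$\hat J=\sum_iK_i^{\mathsf T}\otimes\Lambda(v_i),\qquad K_i=\Sigma^{-1}(u_iu_i^\dagger).$$

**Lemma 4.** *Suppose that $X\to Y$ and $n\ge Cd^4$, and fix a Hermitian $M$. With probability at least $0.99$, $\Sigma$ is invertible and*

$$\|\hat J-J\|\le\frac{C_1d^2}{\sqrt n},\qquad|\langle M,\hat J-J\rangle|\le\frac{C_1d}{\sqrt n}\|M\|_2,$$

*where $C_1$ is an absolute constant.*

*Proof.* By (2) with $k=3$, and since $\operatorname{Tr}\rho A^2\ge(\operatorname{Tr}\rho A)^2$,

$$\mathrm E\langle u_i|A|u_i\rangle^2=\frac{\operatorname{Tr}A^2+(\operatorname{Tr}A)^2+2\operatorname{Tr}A\operatorname{Tr}\rho A+2\operatorname{Tr}\rho A^2}{(d+1)(d+2)}\ge\frac{\|A\|_2^2}{3d^2}.$$

The summands of $\Sigma$ are independent rank-one projections on a space of dimension $d^2$. By the matrix Chernoff bound (Tropp, 2012), $\|\Sigma^{-1}\|\le\kappa:=6d^2/n$ except with probability $d^2e^{-n/(24d^2)}$. Condition on vectors $u_i$ for which this holds.

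The $v_i$ are now independent, with $\mathrm E\Lambda(v_i)=\mathcal N(u_iu_i^\dagger)$. Since $\sum_i\langle K_i,A\rangle u_iu_i^\dagger=A$ for all Hermitian $A$, we have $\mathrm E\hat J=J$. Hence

$$\langle M,\hat J-J\rangle=\sum_i\langle B_i,\Lambda(v_i)-\mathrm E\Lambda(v_i)\rangle,\qquad B_i=\operatorname{Tr}_1[M(K_i^{\mathsf T}\otimes I)].$$

We have $\|K_i\|_2\le\kappa$ and $\sum_i\langle K_i,A\rangle^2=\langle A,\Sigma^{-1}A\rangle\le\kappa\|A\|_2^2$. Expanding $M$ in an orthonormal Hermitian basis of the second factor gives

$$\|B_i\|_2\le\kappa\|M\|_2,\qquad\sum_i\|B_i\|_2^2\le\kappa\|M\|_2^2.$$

Lemma 3(3) and Bernstein's inequality for subexponential variables (Vershynin, 2018) yield

$$\Pr\left[|\langle M,\hat J-J\rangle|>C\|M\|_2(\sqrt{\kappa t}+\kappa t)\right]\le2e^{-t}.$$

A constant $t$ gives the second claim. For the first, take $t=Cd^2$ and $M=ww^\dagger$, where $w$ ranges over a $1/4$-net of the unit sphere of $\mathbb C^{d^2}$ of size at most $9^{2d^2}$. The operator norm is at most twice the maximum over the net, and $\kappa d^2\le1$. ∎

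**Algorithm 1.** Use three batches of $n=\lfloor m_1/6\rfloor$ observations in Haar-random bases. Set

$$\lambda=\frac\varepsilon d+\frac{4C_1d^2}{\sqrt n},\qquad\mu=\frac{\varepsilon^2}{16\lambda d}.$$

1. From the first batch compute $\hat\rho=\frac1n\sum_i\Lambda(u_i)$ and $\tau=(\hat\rho+I/d)/2$. Put $\Theta=\tau^{\mathsf T}\otimes I$ and $\mathcal C(M)=M-I\otimes\operatorname{Tr}_1[\Theta M]$.
2. From the other two batches compute $\hat J_1,\hat J_2$, and put $\hat\delta_j=\Theta^{1/2}\mathcal C(\hat J_j)\Theta^{1/2}$.
3. Put $G=|\hat\delta_1|+\lambda\Theta$ and $O=G^{-1/2}\hat\delta_2G^{-1/2}$. Answer "no" if $\tau$ is not positive definite, if either $\Sigma$ is singular, or if $\|O\|>1$.
4. Measure $O$ on $\lceil C/\mu^2\rceil$ copies of each of $(\mathrm{id}\otimes\mathcal N)(\psi_\tau)$ and $\tau^{\mathsf T}\otimes\mathcal N(\tau)$. Answer "$X\to Y$" if the first average exceeds the second by at least $\mu/2$, and "no" otherwise.

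*Proof of Theorem 1.2.* Each copy in Step 4 takes one interventional run and is measured at once. So the algorithm is memoryless, and it uses at most $C(1/\varepsilon^2+d^6/(n\varepsilon^4))$ runs. With probability $0.99$, Step 4 estimates $\langle O,\delta\rangle$ within $\mu/3$, where

$$\delta=\Theta^{1/2}\mathcal C(J)\Theta^{1/2}=(\mathrm{id}\otimes\mathcal N)(\psi_\tau)-\tau^{\mathsf T}\otimes\mathcal N(\tau).$$

If the structure is not $X\to Y$, then $\delta=0$ whatever the observations were. It remains to assume $X\to Y$ and to show that, with probability at least $0.97$, Step 4 is reached and $\langle O,\delta\rangle\ge\mu$.

**The probe retains the correlation.** We have $\mathrm E\|\hat\rho-\rho\|_2^2\le2d^2/n$. So with probability $0.99$, $\|\hat\rho-\rho\|\le1/(2d)$. Then $\tau$ is a positive definite state and $\rho\preceq2\tau$.

The operator $R=(\rho^{\mathsf T})^{1/2}(\tau^{\mathsf T})^{-1/2}\otimes I$ satisfies $\|R\|^2\le2$ and $R\delta R^\dagger=\omega-\rho^{\mathsf T}\otimes\mathcal N(\tau)$. This matrix has trace norm at most $2\|\delta\|_1$, and so does its partial trace $\mathcal N(\rho)-\mathcal N(\tau)$. The triangle inequality gives $2\varepsilon\le4\|\delta\|_1$.

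**The observable is bounded.** For Hermitian $M$,

$$\|\mathcal C(M)\|\le2\|M\|,\qquad\|\mathcal C(M)\|_2\le2\sqrt d\,\|M\|_2.$$

On the events of Lemma 4 for the two batches,

$$-\tfrac\lambda2\Theta\preceq\hat\delta_j-\delta\preceq\tfrac\lambda2\Theta\qquad(j=1,2).$$

Therefore $-G\preceq\hat\delta_2\preceq G$, which gives $\|O\|\le1$. Also $\operatorname{Tr}G\le\|\delta\|_1+\frac32\lambda d$.

**The observable detects the effect.** Let $\chi=\|G^{-1/4}\delta G^{-1/4}\|_2^2$. Hölder's inequality gives $\|\delta\|_1^2\le\chi\operatorname{Tr}G$. Since $\|\delta\|_1\ge\varepsilon/2$ and $\lambda d\ge\varepsilon$, we get $\chi\ge\varepsilon^2/(8\lambda d)=2\mu$. Now

$$\langle O,\delta\rangle=\chi+\langle\mathcal C^*(M),\hat J_2-J\rangle,\qquad M=\Theta^{1/2}G^{-1/2}\delta G^{-1/2}\Theta^{1/2},$$

and $M$ does not depend on the last batch.

Operator monotonicity gives $G^{-1/2}\preceq(\lambda\Theta)^{-1/2}$. Hence $\|\Theta^{1/2}G^{-1/4}\|^2\le\lambda^{-1/2}$ and $\|M\|_2^2\le\chi/\lambda$. By Lemma 4, applied to $\mathcal C^*(M)$, the error term is at most

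$$2C_1\sqrt{\frac{d^3\chi}{\lambda n}}\le2C_1\chi\sqrt{\frac{8d^4}{\varepsilon^2n}}\le\frac\chi2$$

when $C_0$ is large. Thus $\langle O,\delta\rangle\ge\mu$. ∎

## 3 The Tradeoff: Hardness

Let $A,B$ be $d$-dimensional registers, and write $\operatorname{tr}_B=\frac1d\operatorname{Tr}_B$. Let $\mathcal H$ be the Euclidean space of Hermitian operators on $AB$ whose two partial traces vanish. Its dimension is $(d^2-1)^2$. Gradients and the Laplacian $\Delta$ are taken in $\mathcal H$.

Consider the isometry

$$V_0|i\rangle=\frac1{\sqrt d}\sum_j|j\rangle_{\rm out}|i\rangle_A|j\rangle_B.$$

It moves the input into $A$ and outputs half of a maximally entangled pair. For $H\in\mathcal H$ with $\|H\|\le1/2$, put $T=I+H$. Then $T^{1/2}V_0$ is also an isometry, since $V_0^\dagger TV_0=\operatorname{tr}_BT=I$. Tracing out $AB$ gives a channel $\mathcal N_H$ with Choi matrix $(I+H^{\mathsf T})/d$. The channel $\mathcal N_0$ is completely depolarizing.

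### 3.1 Derivatives of the acceptance probability

**Proposition 1.** *Let $f(H)$ be the acceptance probability of any quantum algorithm that makes $m$ queries to $\mathcal N_H$. Then $f$ is a polynomial. For $\|H\|\le1/2$ and $K\in\mathcal H$,*

$$|\langle K,\nabla f(H)\rangle|\le\sqrt{2m\,\|\operatorname{tr}_BK^2\|},\qquad|\Delta f(H)|\le22m.$$

*Proof.* Purify the algorithm and let $\Pi$ be its accepting projection. Answer query $t$ with the isometry $T^{1/2}V_0$, using a fresh environment $E_t=A_tB_t$. Write $T_t$ for $T$ acting on $E_t$. Nothing touches $E_t$ after query $t$, so the final state is $\Psi=(T^{1/2})^{\otimes m}\Psi_0$, where $\Psi_0$ is the final state for $H=0$. Thus

$$f(H)=\langle\Psi_0|\Pi\otimes T^{\otimes m}|\Psi_0\rangle,\tag{3}$$

which is a polynomial.

Fix $H$, and let $\sigma_t$ be the reduced state of $\Psi$ on $E_1\cdots E_t$. Let $\varsigma_t$ be the joint state of $E_1\cdots E_{t-1}$ and the input of query $t$, with that input named $A_t$. Then $\varsigma_t$ extends $\sigma_{t-1}$, and

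$$\sigma_t=T_t^{1/2}\nu_tT_t^{1/2},\qquad\nu_t=\varsigma_t\otimes I_{B_t}/d.\tag{4}$$

For a state $\sigma$, write $\|Z\|_\sigma^2=\operatorname{Tr}\sigma Z^\dagger Z$. If $Z$ also acts on an auxiliary register not covered by $\sigma$, that register is given the state $I/d$. For every $Z$ on the environments, Cauchy–Schwarz gives $|\langle\Psi|\Pi\otimes Z|\Psi\rangle|\le\|Z\|_{\sigma_m}$.

**An orthogonality inequality.** Suppose that each $Z_t$ is Hermitian, acts on $E_1\cdots E_t$ and possibly on a common auxiliary register, and satisfies $\operatorname{Tr}_{B_t}Z_t=0$. Put $\tilde Z_t=T_t^{-1/2}Z_tT_t^{-1/2}$. We claim that, for every $k\le m$,

$$\Big\|\sum_{t\le k}\tilde Z_t\Big\|_{\sigma_k}^2\le2\sum_{t\le k}\|Z_t\|_{\nu_t}^2.\tag{5}$$

For $s<t$, the operator $\tilde Z_s$ does not act on $E_t$. By (4), $\operatorname{Tr}\sigma_t\tilde Z_s\tilde Z_t=\operatorname{Tr}\nu_t\tilde Z_sZ_t$, and this vanishes when $B_t$ is traced out. The diagonal terms satisfy

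$$\operatorname{Tr}\sigma_t\tilde Z_t^2=\operatorname{Tr}\nu_tZ_tT_t^{-1}Z_t\le2\|Z_t\|_{\nu_t}^2.$$

This proves (5).

**The first derivative.** Let $K_t$ be $K$ acting on $E_t$. By (3),

$$\langle K,\nabla f\rangle=\Big\langle\Psi\Big|\Pi\otimes\sum_t\tilde K_t\Big|\Psi\Big\rangle.$$

Since $\|K_t\|_{\nu_t}^2\le\|\operatorname{tr}_BK^2\|$, the first claim follows from (5).

**The Laplacian.** Let $F$ swap two $d$-dimensional registers, and put $\bar F=F-I/d$. An orthonormal basis $(P_a)$ of $\mathcal H$ satisfies

$$\sum_aP_a\otimes P_a=\bar F_{AA'}\bar F_{BB'},$$

where the two copies act on $AB$ and $A'B'$. For registers $A,B$ outside $E_1\cdots E_t$, define

$$\xi_s[A,B]=T_s^{-1/2}\bar F_{A_sA}\bar F_{B_sB}T_s^{-1/2},\qquad S_t[A,B]=\sum_{s\le t}\xi_s[A,B],\qquad Q_t=\operatorname{tr}_B\big(S_t[A,B]^2\big).$$

Note that $\operatorname{Tr}_BS_t[A,B]=0$. Let $\Phi$ be the maximum of $\operatorname{Tr}\sigma Q_t$ over all $t\le m$ and all states $\sigma$ on $E_1\cdots E_tA$ that extend $\sigma_t$. This maximum is finite.

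Differentiating (3) twice and summing over the basis gives

$$\Delta f=2\Big\langle\Psi\Big|\Pi\otimes\sum_tT_t^{-1/2}S_{t-1}[A_t,B_t]\,T_t^{-1/2}\Big|\Psi\Big\rangle.$$

Because $\varsigma_t$ extends $\sigma_{t-1}$, we have $\|S_{t-1}[A_t,B_t]\|_{\nu_t}^2\le\Phi$. So (5) gives

$$|\Delta f|\le2\sqrt{2m\Phi}.\tag{6}$$

**A recursion for $\Phi$.** Expand the square in $Q_t$:

$$Q_t=\sum_{s\le t}\operatorname{tr}_B\xi_s^2+N_t,\qquad N_t=\sum_{s\le t}\operatorname{tr}_B(S_{s-1}\xi_s+\xi_sS_{s-1}).$$

Since $\|\xi_s\|\le2(3/2)^2$, the first sum has norm at most $21m$.

The operator $T_s$ commutes with $S_{s-1}[A,B]$. Moreover, since $S_{s-1}$ has zero partial trace on $B$,

$$\operatorname{tr}_B\big(S_{s-1}[A,B]\,\bar F_{B_sB}\big)=\tfrac1d\,S_{s-1}[A,B_s].$$

It follows that $N_t=\frac1d\sum_{s\le t}\tilde Z_s$, where

$$\begin{aligned}Z_s&=S_{s-1}[A,B_s]\,\bar F_{A_sA}+\bar F_{A_sA}\,S_{s-1}[A,B_s]\\&=F_{A_sA}\big(S_{s-1}[A_s,B_s]+S_{s-1}[A,B_s]\big)-\tfrac2d\,S_{s-1}[A,B_s].\end{aligned}$$

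The first line shows that $Z_s$ is Hermitian with $\operatorname{Tr}_{B_s}Z_s=0$. In the second line, $F$ is unitary, and both $\varsigma_s$ and $\sigma_{s-1}\otimes I/d$ extend $\sigma_{s-1}$. Hence $\|Z_s\|_{\nu_s}\le3\sqrt\Phi$. By (5),

$$\operatorname{Tr}\big[(\sigma_t\otimes I/d)N_t^2\big]\le\frac{18m\Phi}{d^2}.$$

Every extension $\sigma$ of $\sigma_t$ satisfies $\sigma\preceq d^2\,\sigma_t\otimes I/d$. Indeed, $\sigma_t\otimes I/d$ is the average of the conjugates of $\sigma$ by the $d^2$ Weyl unitaries on $A$, and one of these conjugates is $\sigma$ itself. Therefore

$$\operatorname{Tr}\sigma N_t\le(\operatorname{Tr}\sigma N_t^2)^{1/2}\le\sqrt{18m\Phi}.$$

We conclude that $\Phi\le21m+\sqrt{18m\Phi}\le30m+\Phi/2$. So $\Phi\le60m$, and (6) gives $|\Delta f|\le22m$. ∎

### 3.2 The score of the observations

In an *$H$-observation*, the algorithm chooses two orthonormal bases. It receives a pair $(u,v)$ of basis vectors with probability $(1+h)/d^2$, where $h=\langle u\otimes v|H|u\otimes v\rangle$.

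Let $o$ be the record of bases and outcomes in $n$ adaptive $H$-observations. Relative to its law at $H=0$, it has density $p_H(o)=\prod_i(1+h_i)$. Write $\hat u=uu^\dagger-I/d$. The score is

$$L=\nabla\log p_H(o)=\sum_{i\le n}\zeta_i,\qquad\zeta_i=\frac{\hat u_i\otimes\hat v_i}{1+h_i}.$$

**Lemma 5.** *If $\|H\|\le1/2$, then $\mathrm E\|\operatorname{tr}_BL^2\|\le8n/d^2+3$.*

*Proof.* We have $\|\hat u\|_2\le1$. Summing over a basis gives $\sum_u\hat u=0$ and $\sum_u\hat u^2\preceq I$. So the partial sums $L_i$ form a martingale, and $\mathrm E\|L_i\|_2^2\le2i$.

The increment of $\operatorname{tr}_BL_i^2$ is $\operatorname{tr}_B\zeta_i^2+D_i+D_i^\dagger$, where

$$0\preceq\operatorname{tr}_B\zeta_i^2\preceq\frac{\hat u_i^2}{d(1+h_i)^2},\qquad D_i=\operatorname{tr}_B(L_{i-1}\zeta_i)=\frac{\langle v_i|L_{i-1}|v_i\rangle\,\hat u_i}{d(1+h_i)}.$$

Here $\langle v|L_{i-1}|v\rangle$ is an operator on $A$.

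Given the past, the first term has mean at most $2I/d^2$ and Hilbert–Schmidt norm at most $4/d$. The term $D_i$ has mean zero, and

$$\mathrm E\big[\|D_i\|_2^2\mid\text{past}\big]\le\frac2{d^4}\sum_v\|\langle v|L_{i-1}|v\rangle\|_2^2\le\frac{2\|L_{i-1}\|_2^2}{d^4}.$$

Put $x=n/d^2$. Then $\operatorname{tr}_BL^2$ is the sum of a predictable part of norm at most $2x$ and a martingale whose expected squared Hilbert–Schmidt norm is at most $32x+32x^2$. Its expected operator norm is therefore at most $2x+\sqrt{32x+32x^2}\le8x+3$. ∎

### 3.3 Lower Bound

*Proof of Theorem 1.3.*

**Construction.** For $H\in\mathcal H$ with $\|H\|\le1/2$, consider two models:

- the direct cause $X\to Y$ with $\rho=I/d$ and channel $\mathcal N_H$;
- the common cause with state $(I+H^{\mathsf T})/d^2$.

Both have maximally mixed marginals and correlation $\|H\|_1/(2d^2)$.

Let $\gamma$ be the centered Gaussian density on $\mathcal H$ with variance $\eta^2$ in every direction. Let $\Gamma$ denote partial transposition on $A$, which is an isometry of $\mathcal H$. A sample from $\gamma$ is the orthogonal projection of a Gaussian Hermitian matrix of order $d^2$, whose expected norm is at most $Cd\eta$. By Jensen's and Markov's inequalities, there is $r=Cd\eta$ such that

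$$M(H):=\max\{\|H\|,\|H^\Gamma\|\}\le r$$

with probability at least $1/2$.

Put $\phi(H)=\min\{1,(2-M(H)/r)_+\}$, and let $\pi$ be the probability density proportional to $\phi^2\gamma$. Then $\phi$ is $(1/r)$-Lipschitz and $\pi\le2\phi^2\gamma$. The density $\pi$ is invariant under $\Gamma$ and is supported on $\|H\|\le2r$.

By the lower tail of the chi-squared distribution, $\|H\|_2^2\ge cd^4\eta^2$ with $\pi$-probability at least $0.99$. On this event the correlation is at least

$$\frac{\|H\|_2^2}{2d^2\|H\|}\ge c'd\eta$$

for an absolute constant $c'>0$. Choose $\eta=\varepsilon/(c'd)$. Then $r$ is a constant multiple of $\varepsilon$, and we fix $\varepsilon_0$ so that $2r\le1/2$.

**Reduction to channel queries.** In the direct-cause model, an interventional run can be simulated by one query to $\mathcal N_H$. The same is true in the common-cause model, since its state is the Choi state of $\mathcal N_H$.

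An observation returns $(u,v)$ with probability

$$\frac{1+\langle u\otimes\bar v|H|u\otimes\bar v\rangle}{d^2}\qquad\text{or}\qquad\frac{1+\langle\bar u\otimes\bar v|H|\bar u\otimes\bar v\rangle}{d^2}$$

in the two models respectively, where the bar denotes complex conjugation. Both are $H$-observations in suitably conjugated bases. The two expressions are exchanged by $H\mapsto H^\Gamma$. So for $H\sim\pi$, the observational record has the same law in both models.

Fix an algorithm for $\mathrm{QCSI}(d,\varepsilon)$, and say that it accepts when it outputs $X\to Y$. For each of the two simulations, define $g(\theta)$ as the acceptance probability when $H\sim\pi$, the observations are governed by $H$, and the queries are answered by $\mathcal N_{\theta H}$.

At $\theta=0$, both simulations give the laboratories independent maximally mixed states in every interventional run. So the two values of $g(0)$ coincide. At $\theta=1$, correctness gives $g(1)\ge0.66$ for the direct cause and $g(1)\le0.35$ for the common cause. Hence, for one of the simulations,

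$$|g(1)-g(0)|\ge0.15.\tag{7}$$

**Analysis.** Let $f_o$ be the acceptance polynomial of the interventional phase, given the record $o$. Then

$$g'(\theta)=\mathrm E\,\langle H,(\nabla f_o)(\theta H)\rangle.$$

Proposition 1 gives $|g'|\le2r\sqrt{2m_2}$ on $[0,1]$. By (7), $m_2\ge c/\varepsilon^2$.

For the other bound, use $H\gamma=-\eta^2\nabla\gamma$ and integrate by parts for each fixed $o$. This is valid because the vector field $\phi(H)^2p_H(o)(\nabla f_o)(\theta H)$ is Lipschitz and compactly supported. We obtain

$$g'(\theta)=\eta^2\,\mathrm E\left[\theta\,(\Delta f_o)(\theta H)+\Big\langle L+\frac{2\nabla\phi}\phi,\ (\nabla f_o)(\theta H)\Big\rangle\right].$$

We have $\mathrm E_\pi[\|\nabla\phi\|_2/\phi]\le2/r$, and $\|\operatorname{tr}_BK^2\|\le\|K\|_2^2$ for all $K\in\mathcal H$. Proposition 1 and Lemma 5 therefore give

$$|g'(\theta)|\le\eta^2\left(22m_2+\sqrt{2m_2(8m_1/d^2+3)}+\frac{4\sqrt{2m_2}}r\right).$$

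Integrating over $\theta$,

$$|g(1)-g(0)|\le C\left(\frac{\varepsilon^2m_2}{d^2}+\frac{\varepsilon^2\sqrt{m_1m_2}}{d^3}+\frac{\varepsilon\sqrt{m_2}}{d^2}\right).\tag{8}$$

By (7), one of the three terms is at least a constant. In each case $m_2\ge c\min\{d^2/\varepsilon^2,\ d^6/(m_1\varepsilon^4)\}$. Together with $m_2\ge c/\varepsilon^2$, this proves the theorem. ∎

With $m_1=0$, inequality (8) bounds the advantage of any $m_2$-query algorithm in distinguishing $\mathcal N_0$ from $\mathcal N_H$ with $H\sim\pi$. This is the lower bound for channel certification stated in Section 1.2. Lemma 2, applied to Choi states, matches it.

## 4 Discussion

Equation (1) answers the question of Acharya et al. for quantum systems, for every amount of previously collected observational data. Observations begin to help at $d^4/\varepsilon^2$ and stop helping at $d^6/\varepsilon^2$. Our hard instances are not classical, so the lower bound says nothing about the classical tradeoff.

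Several questions remain. Theorem 1.5 shows that the tradeoff changes when experiments may steer later observations, but we have not determined the optimum in that model. We have also not treated laboratories of different dimensions, or the stronger promise that the correlation is visible in some unknown pair of local bases. Finally, Proposition 1 applies to any algorithm that queries a channel near the depolarizing one, so it may give lower bounds for other properties of channels.

## A Memoryless Algorithms

Both appendices assume maximally mixed marginals and use the following fact.

**Lemma 6.** *If $X\to Y$ and $u$ is uniform, then $\|\mathcal N(uu^\dagger)-I/d\|_2\ge\varepsilon/d$ with probability at least $c$.*

*Proof.* Write $J-I/d=\sum_jB_j^{\mathsf T}\otimes R_j$, where $(R_j)$ is an orthonormal basis of the Hermitian matrices. The $B_j$ are traceless, and

$$\sum_j\|B_j\|_2^2=d^2\|\omega-I/d^2\|_2^2\ge4\varepsilon^2.$$

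The squared norm in the statement equals $\sum_j\langle u|B_j|u\rangle^2$. By Lemma 3(1), its mean is at least $2\varepsilon^2/d^2$. Apply Lemma 3(2). ∎

*Proof of Theorem 1.4.*

**Algorithm.** By Theorem 1.2, it suffices to give a memoryless test with no observations and $O(d^{5/2}/\varepsilon^2)$ runs. Following Fawzi et al. (2023), choose a uniform input $u$ and a Haar-random output basis. Let $p$ be the resulting outcome distribution, and let $q$ be uniform on $d$ points.

If the structure is not $X\to Y$, then $p=q$. If it is, Lemmas 6 and 3(2) give $\|p-q\|_2^2\ge\varepsilon^2/(3d^3)$ with constant probability. In either case $\mathrm E\|p\|_2^2\le2/d$.

Make a sufficiently large constant number of independent choices of the input and basis. With probability $0.99$, all of them have $\|p\|_2^2\le C/d$ and, if $X\to Y$, at least one has the stated separation.

When $\|p\|_2^2,\|q\|_2^2\le b$, the tester of Chan et al. (2014) distinguishes $p=q$ from $\|p-q\|_2\ge a$ using $O(\sqrt b/a^2)$ samples, with any fixed error probability. Applying it to each choice takes $O(d^{5/2}/\varepsilon^2)$ runs in total.

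**Hardness.** The simulations in Section 3.3 preserve memorylessness. We show that a memoryless algorithm with $m$ queries satisfies $|\Delta f|\le4m/\sqrt d$. This divides the first term of (8) by $\sqrt d$ and proves the lower bound.

Given the past, a query with input marginal $\tau$ produces outcome $z$ with probability $\operatorname{Tr}(TM_z)$. Here $M_z\succeq0$ is the unnormalized state left in $AB$ by $V_0$ on that outcome, and $\sum_zM_z=\tau\otimes I/d$. For continuous outcomes, replace sums by integrals.

The score $\zeta$ of the outcome is the projection of $M_z/\operatorname{Tr}(TM_z)$ onto $\mathcal H$. It has conditional mean zero and satisfies $\|\zeta\|_2\le2$. For $K\in\mathcal H$,

$$\mathrm E\big[\langle K,\zeta\rangle^2\mid\text{past}\big]\le2\sum_z\frac{(\operatorname{Tr}M_zK)^2}{\operatorname{Tr}M_z}\le2\sum_z\operatorname{Tr}M_zK^2\le\frac2d\|K\|_2^2.$$

The probability of a transcript is a product of affine functions of $H$. Hence

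$$\Delta f=2\,\mathrm E\Big[\mathbf 1_{\rm accept}\sum_t\Big\langle\sum_{s<t}\zeta_s,\ \zeta_t\Big\rangle\Big].$$

The sum over $t$ is a martingale with second moment at most $\sum_t8(t-1)/d\le4m^2/d$. Cauchy–Schwarz gives $|\Delta f|\le4m/\sqrt d$. ∎

## B Experiments Before Observations

We use the following estimator. It is obtained by composing Lemma 1 with the pure-state estimator of Grier, Pashayan and Schaeffer (2024).

**Lemma 7** (Pelecanos, Spilecki, Tang and Wright, 2025). *There is a measurement on $m$ copies of a state $\sigma$ on $\mathbb C^d$ that returns a Hermitian matrix $\hat\sigma$ of trace one, with $\mathrm E\hat\sigma=\sigma$ and*

$$\operatorname{Var}\langle B,\hat\sigma\rangle\le\frac{2\operatorname{Tr}\sigma B^2}m+\frac{d\|B\|_2^2}{m^2}\qquad\text{for all Hermitian }B.$$

*Proof of Theorem 1.5.* Let $m=\lceil C_2d/\varepsilon^2\rceil$ and $n=\lceil C_2d^4/\varepsilon^2\rceil$ for a large constant $C_2$. The assumption on $\varepsilon$ gives $m\ge d^2$. One trial of the test for $X\to Y$ runs as follows.

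1. Choose a uniform $u$, and use $m$ interventional runs to collect copies of $\sigma=\mathcal N(uu^\dagger)$. Apply Lemma 7 and put $W_0=\hat\sigma-I/d$.
2. Generate independent controls $W_1,\dots,W_k$ in the same way from copies of $I/d$. This needs no runs.
3. For each $j=0,\dots,k$, make $n$ observations. Measure $X$ in a fixed basis containing $u$, and $Y$ in an eigenbasis of $W_j$. Compute
$$Z_j=\frac dn\sum_i\mathbf 1[u_i=u]\,\langle v_i|W_j|v_i\rangle.$$
4. Call the trial positive if $Z_0>\max_{j\ge1}Z_j$.

Run $\ell$ independent trials with $k=100\ell$, and answer "$X\to Y$" if any is positive. The experiments of all trials, in both directions, can be performed before any observation.

If the structure is not $X\to Y$, then $\sigma=I/d$, so $Z_0,\dots,Z_k$ are exchangeable. Some trial is positive with probability at most $\ell/(k+1)<0.01$.

Suppose that $X\to Y$. By Lemma 6, for a large constant $\ell$, with probability $0.99$ some trial has $a:=\|\sigma-I/d\|_2\ge\varepsilon/d$. Fix the vector $u$ of that trial and put $\beta=1/d+a$. Then $\sigma\preceq\beta I$ and $\beta\le2da^2/\varepsilon^2$.

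Since $m\ge d^2$, Lemma 7 gives $\operatorname{Var}\langle B,W_j\rangle\le3\beta\|B\|_2^2/m$ for every $j$. Consequently $\mathrm E\|W_j\|_2^2\le a^2+3\beta d^2/m$.

Given $W_j$, the statistic $Z_j$ has mean $\langle\sigma-I/d,W_j\rangle$ and variance at most $d\beta\|W_j\|_2^2/n$. Thus $\mathrm EZ_0=a^2$, while $\mathrm EZ_j=0$ for $j\ge1$. For every $j$,

$$\operatorname{Var}Z_j\le\frac{3\beta a^2}m+\frac{d\beta}n\left(a^2+\frac{3\beta d^2}m\right)\le\frac{20a^4}{C_2}.$$

For $C_2$ large in terms of $k$, Chebyshev's inequality and a union bound show that this trial is positive with probability at least $0.99$. The test uses $O(d/\varepsilon^2)$ interventional samples and $O(d^4/\varepsilon^2)$ observational samples. ∎
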